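# Learning Across Many Groups: The Sample Complexity of Robust Weighting

Claude

*Autonomous unpublished manuscript*

## Abstract

We study classification with $k$ groups that can be sampled on demand, where a classifier is judged by its largest weighted risk over an uncertainty set $Q$ of group weights. For a class of VC dimension $d$, the sample complexity is known to be $\tilde\Theta((d+k)/\varepsilon^2)$ when $Q$ is the whole simplex, but its dependence on $Q$ has remained open. First, we show that for every $Q$, the cost of robustness is added to $d/\varepsilon^2$ and is at most the size of a sampling design under which $Q$ has small width. This yields matching upper and lower bounds for every polytope with polynomially many vertices. Next, we determine the sample complexity for every law-invariant uncertainty set, with any number of groups, any group proportions, and any accuracy. Both characterizations hold up to logarithmic factors and a constant rescaling of $\varepsilon$. Finally, we work out common objectives. The average of the $j$ worst groups takes $\tilde\Theta((d+\min\{k,dk/j\})/\varepsilon^2)$ samples, and a $\chi^2$ ball takes $\tilde\Theta(d/\varepsilon^2)$ samples however many groups there are.

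## 1 Introduction

A single classifier often serves many populations, such as the hospitals in a network, the devices in a federated system, or the demographic groups in a lending market. These populations can be numerous and very unequal in size, and a small average error may hide a large error on some of them. Thus, we would like to know how much data it takes to learn a classifier that is reliable across groups.

The best understood approach is to minimize the risk of the worst group (Sagawa et al., 2020). When the learner may choose the group from which each example is drawn, this is called multi-distribution learning (Haghtalab et al., 2022). Answering a question of Awasthi et al. (2023), Z. Zhang et al. (2024) proved that its sample complexity is $\tilde\Theta((d+k)/\varepsilon^2)$ for a class of VC dimension $d$. Peng (2024) concurrently obtained nearly the same bound.

With many groups, however, the worst one may be an outlier. It is therefore common to restrict the adversary to a set $Q$ of weightings. Examples include a list of target mixtures (Mohri et al., 2019), the conditional value at risk (CVaR) of the group risks (Williamson and Menon, 2019; Xu et al., 2020), rank-weighted averages (Soma et al., 2022), and divergence balls (Duchi and Namkoong, 2021).

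The statistical effect of this restriction has been unclear. Soma et al. (2022) ask for algorithms and lower bounds across this family of problems. They treat convex losses, their upper bounds have the same order for all rank-weighted averages, and their lower bound covers only the simplex. For VC classes and general $Q$, the fixed-sample bound of Mohri et al. (2019) multiplies $d$ by a skewness of $Q$ that can be as large as $k$. One can sometimes remove $k$ by subsampling groups and estimating each sampled risk accurately, but this costs order $\varepsilon^{-4}$ (Hu et al., 2020).

In this paper, we determine the dependence on $Q$ for two families that contain the examples above. We begin with an upper bound for arbitrary $Q$ in which the complexities of the classifier and of the uncertainty set are added. We then show that it is tight for polytopes, up to logarithmic factors in the number of vertices.

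Our main result concerns law-invariant sets, which may have exponentially or infinitely many extreme points. Let $p_i$ be the proportion of group $i$, and let $\varphi(t)$ be the largest weight that the adversary can place on a fraction $t$ of the population. We show that the sample complexity is, up to logarithmic factors,
$$
\frac1{\varepsilon^2}\left(d+\sup_{t:\ \varphi(t)\gtrsim\varepsilon}\ \varphi(t)^2\sum_{i=1}^k\min\Big\{1,\frac{d\,p_i}{t}\Big\}\right).
$$
The optimal learner treats large groups individually. It handles small groups collectively, and it may never sample most of them.

Section 2 gives the setup. Section 3 treats general uncertainty sets, and Section 4 treats law-invariant ones. Section 5 discusses limitations. All proofs are in the appendices.

### 1.1 Further Related Work

The closest work is that of Z. Zhang et al. (2024), from which we take two ideas. The first is to reuse samples across the rounds of a game. The second is to control the cost of reuse through the quantity $\sum_i\max_t q_{t,i}$, using divergences between iterates. Their analysis concerns Hedge on the simplex. We need a bound for arbitrary $Q$, with gradient estimates that are accurate only along $Q$. We obtain it from a randomly perturbed potential, in the spirit of Rakhlin et al. (2012) and Abernethy et al. (2014), and the chaining argument of Rademacher and Menshov. Haghtalab et al. (2025) study the number of sampling rounds, and L. Zhang et al. (2023) study the average of the worst groups for convex losses.

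A second line of work concerns evaluation. Designs that minimize a width appear in pure-exploration bandits (Katz-Samuels et al., 2020). Our estimator for small groups is a form of multilevel Monte Carlo (Giles, 2008), which Giles and Haji-Ali (2019) apply to nested risk measures. Wang et al. (2022) estimate functionals of a population of arms, and Monteiro Paes et al. (2023) test a CVaR fairness criterion with many groups. These works consider one fixed vector of means, whereas we need guarantees over a VC class.

## 2 Preliminaries

### 2.1 Classification with Many Groups

Let $P_1,\dots,P_k$ be unknown distributions on $\mathcal X\times\{0,1\}$. Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ be any class of VC dimension $d\ge2$. We take $\mathcal H$ to be countable to avoid questions of measurability.

As is usual in multi-distribution learning, the output may be a randomized classifier $f:\mathcal X\to[0,1]$, where $f(x)$ is the probability of predicting $1$. Its risk on group $i$ is $R_i(f)=\mathbb E_{P_i}|f(X)-Y|$, and we write $R(f)=(R_1(f),\dots,R_k(f))$. A learner with budget $N$ draws at most $N$ examples, choosing the group of each one after seeing the previous ones.

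### 2.2 Robust Risk

An *uncertainty set* is a nonempty compact convex subset $Q$ of the probability simplex $\Delta_k$. It is known to the learner. We write $\rho_Q(z)=\max_{q\in Q}\langle q,z\rangle$.

**Definition 1.** The sample complexity $N(Q,\varepsilon)$ is the smallest budget of a learner whose output satisfies
$$
\rho_Q(R(\hat f))\le\inf_{h\in\mathcal H}\rho_Q(R(h))+\varepsilon
$$
with probability at least $2/3$, for all $P_1,\dots,P_k$.

Our results assume $0<\varepsilon\le1/320$. The letters $c$ and $C$ denote positive universal constants that may change between occurrences.

## 3 General Uncertainty Sets

This section has two results: an upper bound for every $Q$, and a matching pair of bounds for polytopes.

### 3.1 An Additive Upper Bound

A *design* is a vector $n\in(0,\infty)^k$ of expected sample sizes. Its entries may be far smaller than one.

**Definition 2.** Let $\Pi_i\sim\mathrm{Poisson}(n_i)$ be independent, and set $Z_i=\Pi_i/n_i-1$. The *width* of $Q$ under $n$ is
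$$
W(Q,n)=\mathbb E\max_{q\in Q}|\langle q,Z\rangle|.
$$

The width bounds the error of estimating all weighted risks of one fixed classifier from this design. It does not involve $\mathcal H$.

**Theorem 1.** *Let $n$ be a design and let $\lambda=\ln(dk(1+\|n\|_1)/\varepsilon)$. If $W(Q,n)\le\varepsilon/\lambda$, then*
$$
N(Q,C\varepsilon)\le C\left(\|n\|_1+\frac{d\lambda^6}{\varepsilon^2}\right).
$$

For the simplex, taking $n_i=\tilde O(\varepsilon^{-2})$ recovers the known bound $\tilde O((d+k)/\varepsilon^2)$. In general, $k$ enters the second term only through logarithms.

### 3.2 Polytopes

Next, we identify the right design when $Q$ is generated by a list of mixtures. Define
$$
\Lambda(Q,\varepsilon)=\inf\Big\{\|n\|_1:\ \rho_Q(u)\le\varepsilon\ \text{ for all }u\in[0,1]^k\text{ with }\sum_i n_iu_i^2\le1\Big\},
$$
where $n$ ranges over designs. Informally, any change of the group risks that is too small to detect must also be too small to matter.

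**Theorem 2.** *Every uncertainty set satisfies*
$$
N(Q,\varepsilon)\ge c\left(\frac d{\varepsilon^2}+\Lambda(Q,48\varepsilon)\right).
$$
*If $Q$ is the convex hull of $M$ points, then also*
$$
N(Q,\varepsilon)\le\left(\frac d{\varepsilon^2}+\Lambda(Q,c\varepsilon)\right)\ln^C\frac{dkM}{\varepsilon}.
$$

For CVaR, $\ln M$ can be of order $k$, and a divergence ball need not be a polytope. Such sets require a further idea and have a different answer.

## 4 Law-Invariant Uncertainty Sets

### 4.1 Sample Complexity

Fix known group proportions $p\in\Delta_k$ with smallest entry $p_{\min}>0$. For $t\in(0,1]$, define
$$
\mathrm{CVaR}_t(z)=\max\{\langle q,z\rangle:\ q\in\Delta_k,\ q_i\le p_i/t\text{ for all }i\}.
$$
This is the average of $z$ over the worst fraction $t$ of the population. It equals $\max_iz_i$ when $t\le p_{\min}$. We take the representation of Kusuoka (2001) as our definition of law invariance.

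**Definition 3.** The set $Q$ is *law-invariant* if, for some family $\mathcal M$ of probability measures on $(0,1]$,
$$
\rho_Q(z)=\sup_{\nu\in\mathcal M}\int\mathrm{CVaR}_t(z)\,\nu(dt).
$$
Its *profile* is $\varphi(t)=\sup_{\nu\in\mathcal M}\int\min\{1,t/u\}\,\nu(du)$.

When $p$ is uniform, every permutation-invariant $Q$ has this form, because a nonincreasing weight vector is a mixture of uniform weights on initial segments. In that case, $\varphi(j/k)$ is the largest weight that $Q$ places on $j$ groups.

For any $p$ and convex $g$, the divergence ball $\{q\in\Delta_k:\sum_ip_i\,g(q_i/p_i)\le r\}$ also has this form. To see this, identify the groups with subintervals of $[0,1]$ of lengths $p_i$, and allow all densities $w$ with $\int g(w)\le r$. By Jensen's inequality, this does not change $\rho_Q$. Then rearrange $w$ and $z$ in decreasing order, and write $w$ as a mixture of uniform densities on intervals $[0,t]$. Here $\varphi(t)$ is the largest mass that an allowed density gives to a set of measure $t$.

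The profile is continuous and nondecreasing, and $\varphi(1)=1$. Let
$$
\kappa(t)=\sum_{i=1}^k\min\Big\{1,\frac{dp_i}t\Big\},\qquad t_\varepsilon=\min\{t\in[p_{\min},1]:\varphi(t)\ge\varepsilon\},
$$
and
$$
\Gamma(\varepsilon)=\frac1{\varepsilon^2}\Big(d+\max_{t_\varepsilon\le t\le1}\varphi(t)^2\kappa(t)\Big).
$$

**Theorem 3.** *For every $k$, every $p$, and every law-invariant $Q$,*
$$
c\,\Gamma(320\varepsilon)\ \le\ N(Q,\varepsilon)\ \le\ \Gamma(c\varepsilon)\,\ln^C\frac{d}{\varepsilon\,t_{c\varepsilon}}.
$$

We make two observations. First, both bounds hold for every class of VC dimension $d$, and the lower bound loses no logarithmic factor.

Second, the two branches of $\kappa$ describe the learner. At level $t$, it needs accuracy about $\varepsilon/\varphi(t)$. Each group with $p_i>t/d$ is handled individually by the method of Theorem 1, at a cost of about $\varphi(t)^2/\varepsilon^2$. For the remaining groups, the learner estimates only the upper tail of their risks, uniformly over $\mathcal H$, at a cost proportional to their total mass.

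### 4.2 Common Objectives

Below, $\tilde\Theta$ hides the logarithmic factor of Theorem 3.

**Corollary 4.**

*(a) For $\rho_Q=\mathrm{CVaR}_\alpha$,*
$$
N(Q,\varepsilon)=\tilde\Theta\left(\frac{d+\sum_i\min\{1,dp_i/\alpha\}}{\varepsilon^2}\right).
$$
*In particular, the average of the $j$ worst groups has sample complexity $\tilde\Theta((d+\min\{k,dk/j\})/\varepsilon^2)$.*

*(b) Fix $b,B>1$, let $a=b/(b-1)$, and let $Q=\{q\in\Delta_k:\sum_ip_i(q_i/p_i)^b\le B^b\}$. If $b\ge2$, then $N(Q,\varepsilon)=\tilde\Theta(d/\varepsilon^2)$. If $b<2$ and $p$ is uniform, then*
$$
N(Q,\varepsilon)=\tilde\Theta\left(\frac d{\varepsilon^2}+\min\Big\{\frac d{\varepsilon^{a}},\ \frac{d^{2/a}k^{1-2/a}}{\varepsilon^2}\Big\}\right).
$$
*The hidden constants depend on $b$ and $B$.*

*(c) For the total variation ball of radius $\delta\le1$ around $p$, the sample complexity is $\tilde\Theta((d+\delta^2k)/\varepsilon^2)$ if $\delta\ge C\varepsilon$, and $\tilde\Theta(d/\varepsilon^2)$ if $\delta\le c\varepsilon$.*

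In (a) and (b), the hidden logarithms do not depend on $k$. The case $b=2$ is the $\chi^2$ ball, for which robustness is therefore nearly free. Part (c) shows that the sample complexity can change abruptly with the accuracy, which explains the rescaling of $\varepsilon$ in our theorems.

## 5 Discussion

We have determined how the sample complexity of robust weighted classification depends on the uncertainty set, for all law-invariant sets and all polytopes with polynomially many vertices. Our results concern sample size at constant confidence. We have not optimized the logarithms, and we make no claim about computation.

For an arbitrary set with very many vertices, Theorem 1 and the lower bound of Theorem 2 apply but need not match. Closing this gap touches property testing. Given any $\mathcal P\subseteq\{0,1\}^m$, index $2m$ groups by pairs $(i,b)$, and let $Q$ be generated by the uniform weights on $\{(i,y_i):i\le m\}$ for $y\in\mathcal P$. At the indicator of $\{(i,w_i):i\le m\}$, the value of $\rho_Q$ is one minus the relative Hamming distance from $w$ to $\mathcal P$.

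## References

- J. Abernethy, C. Lee, A. Sinha, and A. Tewari. Online linear optimization via smoothing. *COLT*, 2014.
- P. Awasthi, N. Haghtalab, and E. Zhao. Open problem: The sample complexity of multi-distribution learning for VC classes. *COLT*, 2023.
- S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.
- S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- J. Duchi and H. Namkoong. Learning models with uniform performance via distributionally robust optimization. *Annals of Statistics*, 2021.
- M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.
- M. Giles and A.-L. Haji-Ali. Multilevel nested simulation for efficient risk estimation. *SIAM/ASA Journal on Uncertainty Quantification*, 2019.
- N. Haghtalab, M. Jordan, and E. Zhao. On-demand sampling: Learning optimally from multiple distributions. *NeurIPS*, 2022.
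- N. Haghtalab, O. Montasser, and M. Qiao. Sample-adaptivity tradeoff in on-demand sampling. arXiv:2511.15507, 2025.
- Y. Hu, X. Chen, and N. He. Sample complexity of sample average approximation for conditional stochastic optimization. *SIAM Journal on Optimization*, 2020.
- J. Katz-Samuels, L. Jain, Z. Karnin, and K. Jamieson. An empirical process approach to the union bound. *NeurIPS*, 2020.
- S. Kusuoka. On law invariant coherent risk measures. *Advances in Mathematical Economics*, 2001.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- M. Mohri, G. Sivek, and A. T. Suresh. Agnostic federated learning. *ICML*, 2019.
- L. Monteiro Paes, A. T. Suresh, A. Beutel, F. Calmon, and A. Beirami. Multi-group fairness evaluation via conditional value-at-risk testing. arXiv:2312.03867, 2023.
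- B. Peng. The sample complexity of multi-distribution learning. *COLT*, 2024.
- A. Rakhlin, O. Shamir, and K. Sridharan. Relax and randomize: From value to algorithms. *NeurIPS*, 2012.
- R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. *Journal of Risk*, 2000.
- S. Sagawa, P. W. Koh, T. Hashimoto, and P. Liang. Distributionally robust neural networks for group shifts. *ICLR*, 2020.
- T. Soma, K. Gatmiry, S. Gupta, and S. Jegelka. Near-optimal algorithms for group distributionally robust optimization and beyond. arXiv:2212.13669, 2022.
- Y. Wang, T. Baharav, Y. Han, J. Jiao, and D. Tse. Beyond the best: Estimating distribution functionals in infinite-armed bandits. *NeurIPS*, 2022.
- R. Williamson and A. Menon. Fairness risk measures. *ICML*, 2019.
- Z. Xu, C. Dan, J. Khim, and P. Ravikumar. Class-weighted classification: Trade-offs and robust approaches. *ICML*, 2020.
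- L. Zhang et al. Stochastic approximation approaches to group distributionally robust optimization and beyond. arXiv:2302.09267, 2023.
- Z. Zhang, W. Zhan, Y. Chen, S. Du, and J. Lee. Optimal multi-distribution learning. *COLT*, 2024.

## Appendix A: Organization

Appendix B proves Theorem 1 and the upper bound of Theorem 2. Appendix C proves the upper bound of Theorem 3 and derives Corollary 4. Appendix D proves the lower bounds. Appendix E states the standard results that we cite.

## Appendix B: General Uncertainty Set Proofs

We prove a slightly stronger form of Theorem 1, which is needed later. Consider $K$ coordinates of two kinds. On a *sampled* coordinate, $R_i(h)$ is the risk under $P_i$. On a *known* coordinate, $R_i:\mathcal H\to[0,1]$ is an arbitrary function given to the learner. Designs are indexed by the sampled coordinates, and we put $Z_i=0$ on the known ones.

**Proposition 5.** *Let $Q\subseteq\mathbb R_+^K$ be nonempty, compact and convex, with $\|q\|_1\le1$ on $Q$. Let $\lambda=\ln(dK(1+\|n\|_1)/\varepsilon)$, and suppose $W(Q,n)\le\varepsilon/\lambda$. Then a learner with budget $C(\|n\|_1+d\lambda^6/\varepsilon^2)$ finds $h_0,\dots,h_{T-1}\in\mathcal H$ such that, with probability at least $9/10$,*
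$$
\rho_Q\Big(\frac1T\sum_{t<T}R(h_t)\Big)\le\inf_{h\in\mathcal H}\rho_Q(R(h))+C\varepsilon .
$$

Theorem 1 follows by returning $\hat f=T^{-1}\sum_th_t$.

We start with some normalizations. By adding a known coordinate with zero risk, we may assume $Q\subseteq\Delta_K$. We delete any coordinate on which all of $Q$ vanishes.

The width is nonincreasing in $n$. Indeed, if $m_i\ge n_i$ and $\Pi_i$ is obtained by thinning $\Pi_i'\sim\mathrm{Poisson}(m_i)$, then $\mathbb E[\Pi_i/n_i\mid\Pi'_i]=\Pi'_i/m_i$, and Jensen's inequality applies. We may thus assume $n_i\ge1/K$, at the price of adding one to $\|n\|_1$. Write $\rho=\rho_Q$ and $W=W(Q,n)$.

### B.1 A Shared Sample

Let $B=d\lambda^3/\varepsilon^2$ and $J=\lceil\log_2(KB)\rceil\le C\lambda$. For each sampled $i$ and each $0\le r\le J$, let $m_{i,r}=2^rn_i$, and put $m_{i,-1}=0$. *Layer* $(i,r)$ is an independent sample from $P_i$ of size $\mathrm{Poisson}(m_{i,r})$. Let $\mathrm{err}_{i,r}(h)$ be the number of errors of $h$ on this layer.

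Split each weight among the layers using
$$
\psi_{i,r}(x)=\min\{x,m_{i,r}/B\}-\min\{x,m_{i,r-1}/B\}.
$$
These functions are 1-Lipschitz. On $[0,1]$ they satisfy $0\le\psi_{i,r}(x)\le\min\{x,m_{i,r}/B\}$ and $\sum_r\psi_{i,r}(x)=x$. Define the unbiased estimate
$$
\hat R_q(h)=\sum_{i\text{ sampled}}\ \sum_{r=0}^J\psi_{i,r}(q_i)\frac{\mathrm{err}_{i,r}(h)}{m_{i,r}}+\sum_{i\text{ known}}q_iR_i(h).
$$

**Lemma 6.** *The error $U=\sup_{q\in Q,h\in\mathcal H}|\hat R_q(h)-\langle q,R(h)\rangle|$ satisfies $\mathbb EU\le C\varepsilon$.*

*Proof.* It suffices to bound the contribution of each fixed $r$ by $C\varepsilon/\lambda$. Symmetrize with an independent copy of the layers. The difference of two independent copies of a Poisson process is a Poisson process of twice the intensity with independent Rademacher signs $\sigma_e$. Thus the contribution is at most
$$
\mathbb E\sup_{h}\max_{q}\Big|\sum_e\sigma_e\,a_e(q)\,\ell_e(h)\Big|.\tag{1}
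$$
Here $e$ ranges over the doubled sample, $\ell_e(h)\in\{0,1\}$ is the loss, and $a_e(q)=\psi_{i,r}(q_i)/m_{i,r}\le1/B$ for an example from group $i$.

Let $M_i\sim\mathrm{Poisson}(2m_{i,r})$ count the examples from group $i$, and let $M=\sum_iM_i$. The quantity $L^2=\max_q\sum_ea_e(q)^2$ satisfies
$$
\mathbb EL^2\le\frac1B\,\mathbb E\max_q\sum_i q_i\frac{M_i}{m_{i,r}}\le\frac{2(1+W)}B\le\frac4B.
$$

Condition on the examples. By Sauer's lemma, there are at most $(M+1)^d$ loss patterns. For a fixed pattern, replacing every $\ell_e$ by one can only increase the expected maximum over $q$, by Jensen's inequality. Lemma 11(b) therefore bounds (1) by
$$
\mathbb E\max_q\Big|\sum_i\psi_{i,r}(q_i)\zeta_i\Big|+C\,\mathbb E\Big[L\sqrt{d\ln(M+2)}\Big],
$$
where $\zeta_i$ is the sum of the signs in group $i$ divided by $m_{i,r}$.

The vector $\zeta$ has independent symmetric coordinates. It is distributed as the difference of two independent copies of $Z$ under the design $2^rn$. Applying Lemma 11(a) conditionally on the $|\zeta_i|$, the first term is at most $2\,\mathbb E\max_q|\langle q,\zeta\rangle|\le4W$.

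Since $\ln(\mathbb EM+2)\le C\lambda$, the Cauchy–Schwarz and Jensen inequalities bound the second term by $C\sqrt{d\lambda/B}=C\varepsilon/\lambda$. ∎

### B.2 The Potential

Let $T$ be the smallest power of two that is at least $\varepsilon^{-2}\ln(2K)$. With $\mathrm{Ent}(q)=-\sum_iq_i\ln q_i$, define
$$
F(S)=\max_{q\in Q}\big\{\langle q,S\rangle+\mathrm{Ent}(q)/\varepsilon\big\}.
$$
Let $\xi$ have independent coordinates, equal to $(T/n_i)\,\mathrm{Poisson}(n_i/T)-1$ for sampled $i$ and to zero for known $i$. Let $\xi_1,\xi_2,\dots$ be independent copies. Then $\xi_1+\dots+\xi_T$ has the law of $TZ$. Our potential is
$$
\Phi(S)=\frac1T\sum_{j=0}^{T-1}\mathbb EF(S+\xi_1+\dots+\xi_j).
$$

**Lemma 7.** *The function $\Phi$ is convex and differentiable, with $\nabla\Phi(S)\in Q$. Moreover:*

*(a) $\Phi\ge\rho$ and $\Phi(0)\le2\varepsilon T$.*

*(b) $\mathbb E\Phi(S+\xi)\le\Phi(S)+\varepsilon$ for all $S$.*

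*(c) For all $S$ and $S'$,*
$$
\frac1\varepsilon\mathrm{KL}\big(\nabla\Phi(S)\,\|\,\nabla\Phi(S')\big)\le\Phi(S')-\Phi(S)-\langle\nabla\Phi(S),S'-S\rangle\le\frac\varepsilon2\|S'-S\|_\infty^2 .
$$

*Proof.* The maximizer defining $F(S)$ is unique and strictly positive, and it equals $\nabla F(S)$. The first assertions follow by averaging.

For (a), Jensen's inequality gives $\Phi\ge F\ge\rho$. It also shows that $\mathbb E\rho(\xi_1+\dots+\xi_j)$ is nondecreasing in $j$. Hence $\Phi(0)\le(\ln K)/\varepsilon+TW\le2\varepsilon T$.

For (b), the sum telescopes:
$$
\mathbb E\Phi(S+\xi)-\Phi(S)=\frac{\mathbb EF(S+TZ)-F(S)}T\le\mathbb E\rho(Z)\le\varepsilon.
$$

For (c), let $q=\nabla F(S)$ and $q'=\nabla F(S')$. First-order optimality of $q'$ gives
$$
F(S')\ge\langle q,S'\rangle+\frac{\mathrm{Ent}(q)+\mathrm{KL}(q\|q')}\varepsilon=F(S)+\langle q,S'-S\rangle+\frac{\mathrm{KL}(q\|q')}\varepsilon.
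$$
Exchanging $S$ and $S'$ and using Pinsker's inequality gives
$$
F(S')-F(S)-\langle q,S'-S\rangle\le\|q'-q\|_1\|S'-S\|_\infty-\frac{\|q'-q\|_1^2}{2\varepsilon}\le\frac\varepsilon2\|S'-S\|_\infty^2.
$$
Thus (c) holds for $F$. It passes to $\Phi$ by averaging over a common shift of $S$ and $S'$, because KL is jointly convex. ∎

### B.3 The Learner and Its Accuracy

Set $S_0=0$. For $t=0,\dots,T-1$, the learner does the following.

1. Set $q_t=\nabla\Phi(S_t)$.
2. Choose $h_t$ minimizing $\hat R_{q_t}$ to within $\varepsilon$. A layer is drawn only when it first receives nonzero weight.
3. Draw a fresh sample of size $\mathrm{Poisson}(n_i/T)$ from each sampled coordinate. Let $g_{t,i}$ be $T/n_i$ times the number of errors of $h_t$ on it. On known coordinates, let $g_{t,i}=R_i(h_t)$.
4. Set $S_{t+1}=S_t+g_t$.

Condition on all layers and on the earlier rounds. The error counts in step 3 are then independent $\mathrm{Poisson}(n_iR_i(h_t)/T)$ variables, so $g_t$ has mean $R(h_t)$. Adding independent, centered and scaled Poisson variables to $g_t-R(h_t)$ produces a copy of $\xi$. Hence, conditionally,
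$$
\mathbb E\,G\big(g_t-R(h_t)\big)\le\mathbb E\,G(\xi)\quad\text{for every convex }G.\tag{2}
$$

Define
$$
V(q)=\inf_h\langle q,R(h)\rangle,\qquad v=\max_{q\in Q}V(q),\qquad v_t=\mathbb EV(q_t).
$$
Note that $v_t\le v\le\inf_h\rho(R(h))$. Step 2 ensures $\langle q_t,R(h_t)\rangle\le V(q_t)+2U+\varepsilon$. Applying (2), Lemma 7(b), Lemma 7(c), and Lemma 6 in turn, we get
$$
\mathbb E\Phi(S_{t+1})\le\mathbb E\Phi\big(S_t+R(h_t)\big)+\varepsilon\le\mathbb E\Phi(S_t)+v_t+C\varepsilon.\tag{3}
$$

Let $\bar R=T^{-1}\sum_tR(h_t)$. Applying (2) to one round at a time, from the last to the first, gives $\mathbb E\rho(T\bar R-S_T)\le TW$. Therefore, by subadditivity of $\rho$, Lemma 7(a), and (3),
$$
\mathbb E\rho(\bar R)\le\frac{\mathbb E\Phi(S_T)}T+W\le v+C\varepsilon .
$$
If $q^*$ maximizes $V$, then $\rho(\bar R)\ge\langle q^*,\bar R\rangle\ge v$ always. Markov's inequality now gives $\rho(\bar R)\le v+C\varepsilon$ with probability at least $19/20$.

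### B.4 The Number of Samples

The remaining task is to show that few layers are drawn.

**Lemma 8.** $\mathbb E\sum_i\max_{t<T}q_{t,i}\le C\lambda^3$.

*Proof.* Let $\delta_t=v-v_t\ge0$. We have $\mathbb E\Phi(S_T)\ge\mathbb E\langle q^*,S_T\rangle\ge Tv$, so (3) and Lemma 7(a) give
$$
\sum_{t<T}\delta_t\le C\varepsilon T.\tag{4}
$$

For $\tau\ge s$, we have $\mathbb E\langle q_s,g_\tau\rangle=\mathbb E\langle q_s,R(h_\tau)\rangle\ge v_s$. Let $x_t$ be the coordinatewise square root of $q_t$. For $s<t<T$, Lemma 7(c) and (3) imply
$$
\mathbb E\|x_t-x_s\|_2^2\le\mathbb E\,\mathrm{KL}(q_s\|q_t)\le\varepsilon\sum_{\tau=s}^{t-1}(v_\tau-v_s+C\varepsilon)\le\varepsilon(t-s)(\delta_s+C\varepsilon).\tag{5}
$$

Write $T=2^m$, read time indices modulo $T$, and fix an origin $o$. Any $t$ can be reached from $o$ by adding the binary digits of $t-o$, largest first. This uses at most one step of each length $2^j$, and such a step starts at some $s\equiv o\pmod{2^j}$. By Cauchy–Schwarz,
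$$
\max_tq_{t,i}\le(m+1)\Big(q_{o,i}+\sum_{j<m}\ \sum_{s\equiv o\ (\mathrm{mod}\ 2^j)}(x_{s+2^j,i}-x_{s,i})^2\Big).
$$
Summing over $i$ and averaging over $o$ gives
$$
\sum_i\max_tq_{t,i}\le(m+1)\Big(1+\sum_{j<m}2^{-j}\sum_{s=0}^{T-1}\|x_{s+2^j}-x_s\|_2^2\Big).
$$
For each $j$, exactly $2^j$ pairs wrap around, and each has squared distance at most $2$. We apply (5) to the other pairs. By (4), the $j$th term then has expectation at most $2+C\varepsilon^2T\le C\lambda$. Since $m\le C\lambda$, the lemma follows. ∎

*Proof of Proposition 5.* Layer $(i,r)$ with $r\ge1$ is drawn only if $m_{i,r}<2B\max_tq_{t,i}$. The means of the drawn layers of group $i$ therefore sum to at most $n_i+4B\max_tq_{t,i}$. The decision to draw a layer is independent of its size. Step 3 uses $\|n\|_1$ examples in expectation over all rounds.

By Lemma 8, the expected number of examples is at most $2\|n\|_1+CB\lambda^3$. We abort before exceeding twenty times this bound, which happens with probability at most $1/20$. Together with Section B.3, this proves the proposition. ∎

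### B.5 Proof of the Upper Bound in Theorem 2

Choose a design $n$ that is feasible for $\Lambda(Q,\varepsilon)$ and has $\|n\|_1\le\Lambda(Q,\varepsilon)+1$. The design $n_i=\varepsilon^{-2}$ is always feasible, so $\|n\|_1\le k/\varepsilon^2+1$.

For a vertex $q$, let $E=\{i:q_i>\varepsilon n_i\}$, and write $n(E)=\sum_{i\in E}n_i$. If $n(E)\ge1$, then $u=\mathbf 1_E/\sqrt{n(E)}$ violates feasibility. Thus $n(E)<1$, and the choice $u=\mathbf 1_E$ shows that $\sum_{i\in E}q_i\le\varepsilon$.

Let $q'$ be $q$ with the coordinates in $E$ set to zero, and let $s^2=\sum_i(q_i')^2/n_i$. Then $s\le\varepsilon$, since otherwise $u_i=q'_i/(sn_i)$ violates feasibility.

Let $Q'$ be the convex hull of these truncated vertices. On $[0,1]^k$, we have $0\le\rho_Q-\rho_{Q'}\le\varepsilon$. For $A\ge1$, Lemma 12 gives
$$
W(Q',An)\le\varepsilon\sqrt{2\ln(2M)/A}+\varepsilon\ln(2M)/A.
$$
Take $A$ to be a sufficiently large constant multiple of $\ln^3(dkM/\varepsilon)$. Proposition 5 then applies to $Q'$ and the design $An$, and it gives excess risk $C\varepsilon$. Rescaling $\varepsilon$ completes the proof. ∎

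## Appendix C: Law-Invariant Proofs

### C.1 Estimating the Tail of the Small Groups

For a set $G$ of groups, a vector $z\ge0$, and $u\ge0$, define
$$
\mathrm{Top}_G(z,u)=\max\Big\{\sum_{i\in G}x_iz_i:\ 0\le x_i\le p_i,\ \sum_{i\in G}x_i\le u\Big\}.
$$
This function is sublinear and nondecreasing in $z$. Write $p(G)=\sum_{i\in G}p_i$.

**Proposition 9.** *Let $t,\gamma\in(0,1]$ and $\delta\in(0,1/2]$, and put $\theta=t/(p(G)+t)$. From*
$$
\frac{Cd}{\theta\gamma^2}\ln^C\frac{2d}{\theta\gamma\delta}
$$
*examples, one can compute estimates that, with probability at least $1-\delta$, are within $\gamma t$ of $\mathrm{Top}_G(R(h),u)$ for all $h\in\mathcal H$ and all $u\in[0,t]$.*

*Proof.* Let $I$ be a random group that equals $i\in G$ with probability $p_i/(p(G)+t)$. With the remaining probability $\theta$, it is a dummy group on which all losses are zero. For a random variable $X\in[0,1]$, let
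$$
\mathcal T_\alpha(X)=\sup\{\mathbb E[\omega X]:0\le\omega\le1,\ \mathbb E\omega\le\alpha\}.
$$
After rescaling by $p(G)+t$, our task is to estimate $\mathcal T_\alpha(R_I(h))$ to within $\gamma\theta$ for all $h$ and all $\alpha\le\theta$. We use the dual form of CVaR (Rockafellar and Uryasev, 2000; see Xu et al., 2020, for conditional risks):
$$
\mathcal T_\alpha(X)=\min_{\tau\in[0,1]}\Big\{\alpha\tau+\int_\tau^1\mathbb P(X>y)\,dy\Big\}.\tag{6}
$$

*Approximation from below.* Let $w_\ell=(3/4)^\ell$, and let $J$ be the first index with $w_J\le\gamma/4$. A *record of depth $\ell$* consists of a draw of $I$ and $\ell$ independent batches from group $I$. The $j$th batch has size $\lceil8w_{j-1}^{-2}\ln(8J/(\gamma\theta))\rceil$.

Given $h$ and a record, put $X_0=0$. Let $X_j=X_{j-1}+w_{j-1}/4$ if the error rate of $h$ on batch $j$ is at least $X_{j-1}+w_{j-1}/2$, and let $X_j=X_{j-1}$ otherwise. All these values lie in $[0,1]$.

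Fix $h$ and consider a record of depth $J$. By Hoeffding's inequality, except with probability $\gamma\theta/4$, every batch $j$ has error rate within $w_{j-1}/4$ of $R_I(h)$. In that case, induction gives $X_j\le R_I(h)\le X_j+w_j$. Hence, for every $h$ and every $\alpha\le\theta$,
$$
|\mathcal T_\alpha(X_J)-\mathcal T_\alpha(R_I(h))|\le\alpha w_J+\gamma\theta/4\le\gamma\theta/2.\tag{7}
$$

*The estimator.* For each $1\le\ell\le J$, draw
$$
n_\ell=\Big\lceil\frac{C_1DJ^2w_{\ell-1}^2}{\theta\gamma^2}\Big\rceil
$$
independent records of depth $\ell$, where $D=C_2\,d\ln(2d/(\theta\gamma\delta))$. We choose the constant $C_1$ large, and then $C_2$ large. A record of depth $\ell$ has at most $Cw_{\ell-1}^{-2}\ln(8J/(\gamma\theta))$ examples, so the total number of examples is as claimed.

Let $\hat{\mathbb P}_\ell$ be the empirical measure of the records of depth $\ell$. For $y\ge0$, define
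$$
S(y)=\mathbb P(X_J>y)=\sum_{\ell}\mathbb P(X_{\ell-1}\le y<X_\ell),\qquad
\hat S(y)=\sum_\ell\hat{\mathbb P}_\ell(X_{\ell-1}\le y<X_\ell).
$$
Our estimate is the right side of (6) with $\hat S$ as the integrand.

*Uniform deviations.* For an interval $\mathcal I$, let $E_\ell(h,\mathcal I)$ be the event that $X_\ell>X_{\ell-1}$ and $X_\ell\in\mathcal I$. On $2n_\ell$ records containing $M$ examples in all, these events have at most $(M+1)^d(2n_\ell+1)^2$ patterns. By Lemma 10 and the choice of $C_2$, with probability at least $1-\delta$, all these events at all depths satisfy
$$
|\hat{\mathbb P}_\ell(E)-\mathbb P(E)|\le C\Big(\sqrt{\mathbb P(E)D/n_\ell}+D/n_\ell\Big).\tag{8}
$$
Assume that (8) holds, and fix $h$. Write $s_\ell=w_{\ell-1}/4$.

The event $\{X_{\ell-1}\le y<X_\ell\}$ is $E_\ell(h,(y,y+s_\ell])$. Also, $w_{\ell-1}>\gamma/4$ implies $D/n_\ell\le16\theta/(C_1J^2)$. Thus (8) gives
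$$
\hat S(y)\ge S(y)/2-C\sum_\ell D/n_\ell\ge S(y)/2-\theta .
$$
Let $\tau_0=\min\{y\ge0:S(y)\le4\theta\}$. For $y<\tau_0$, both $S(y)$ and $\hat S(y)$ exceed $\theta\ge\alpha$. The true and estimated objectives in (6) are therefore nonincreasing on $[0,\tau_0]$, and both minima may be taken over $\tau\ge\tau_0$.

For such $\tau$, we use the identity
$$
\int_\tau^1\mathbf 1\{X_{\ell-1}\le y<X_\ell\}\,dy=\int_0^{s_\ell}\mathbf 1\{E_\ell(h,(\tau+y,\infty))\}\,dy .
$$
Each event on the right has probability at most $S(\tau)\le4\theta$. By (8),
$$
\Big|\int_\tau^1(\hat S-S)\Big|\le C\sum_\ell s_\ell\Big(\sqrt{\theta D/n_\ell}+D/n_\ell\Big)\le C\gamma\theta\big(C_1^{-1/2}+C_1^{-1}\big)\le\gamma\theta/2.
$$
Combining this with (7) completes the proof. ∎

### C.2 Proof of the Upper Bound in Theorem 3

Let $\lambda_0=\ln(d/(\varepsilon t_\varepsilon))$. We achieve excess risk $C\varepsilon$ with $\lambda_0^C\,\Gamma(\varepsilon)$ examples. The theorem follows by rescaling $\varepsilon$.

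*Scales.* Every $\nu\in\mathcal M$ satisfies $\nu((0,t])\le\varphi(t)$. Move the mass that $\nu$ places below $t_\varepsilon$ to the point $t_\varepsilon$. If $t_\varepsilon=p_{\min}$, the objective is unchanged. Otherwise, the moved mass is at most $\varepsilon$. In either case, the objective changes by at most $\varepsilon$ on $[0,1]^k$, and $\nu((0,t])\le\varphi(t)$ still holds for $t\ge t_\varepsilon$. We use the modified measures from now on.

For $0\le r\le\bar r=\lfloor\log_2(1/t_\varepsilon)\rfloor$, set
$$
t_r=2^{-r},\qquad G_r=\{i:p_i\le t_r/d\},\qquad H_r=\{i:p_i>t_r/d\},\qquad\gamma_r=\frac{\varepsilon}{(\bar r+1)\varphi(t_r)}\le1 .
$$
Since $\kappa(t_r)=|H_r|+d\,p(G_r)/t_r$ and $t_r\ge t_\varepsilon$, we have
$$
\sum_r\frac{d+|H_r|+d\,p(G_r)/t_r}{\gamma_r^2}\le(\bar r+1)^3\,\Gamma(\varepsilon).\tag{9}
$$

*Small groups.* Let $\mathcal U_r$ be the set of multiples of $\varepsilon t_r$ in $[0,t_r]$. For $u\in\mathcal U_r$ and $z\in[0,1]^k$, put
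$$
b^*_{r,u}(z)=\mathrm{Top}_{G_r}(z,u)/t_r\in[0,1].
$$
Apply Proposition 9 at each scale with $\delta=1/(10(\bar r+1))$, then rescale and clip the estimates to $[0,1]$. With probability at least $9/10$, we obtain functions $b_{r,u}:\mathcal H\to[0,1]$ such that
$$
|b_{r,u}(h)-b^*_{r,u}(R(h))|\le\gamma_r\quad\text{for all }r,u,h.\tag{10}
$$
By (9), this takes at most $\lambda_0^C\,\Gamma(\varepsilon)$ examples. We condition on these examples and assume (10).

*A surrogate objective.* For nonnegative $z$ and $b$, define
$$
\tilde\rho(z,b)=\sup_\nu\sum_r\int_{(t_r/2,\,t_r]}\frac1t\max_{u\in\mathcal U_r,\ u\le t}\big\{\mathrm{Top}_{H_r}(z,t-u)+t_rb_{r,u}\big\}\,\nu(dt).
$$
For $z\in[0,1]^k$, we have
$$
t\,\mathrm{CVaR}_t(z)=\max_{0\le u\le t}\{\mathrm{Top}_{H_r}(z,t-u)+\mathrm{Top}_{G_r}(z,u)\}.
$$
Rounding $u$ down to $\mathcal U_r$ loses at most $\varepsilon t_r\le2\varepsilon t$. Hence $|\tilde\rho(z,b^*(z))-\rho_Q(z)|\le3\varepsilon$.

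Changing every $b_{r,u}$ by at most $\gamma_r$ changes $\tilde\rho$ by at most $\sum_r2\gamma_r\varphi(t_r)=2\varepsilon$. It follows from (10) that
$$
\tilde\rho(R(h),b(h))\le\rho_Q(R(h))+5\varepsilon\quad\text{for every }h\in\mathcal H.\tag{11}
$$
Now let $\hat f$ be an average of classifiers $h_j\in\mathcal H$, and let $\bar b$ be the average of the $b(h_j)$. Each $b^*_{r,u}$ is convex, so $b^*_{r,u}(R(\hat f))\le\bar b_{r,u}+\gamma_r$. Since $\tilde\rho$ is nondecreasing,
$$
\rho_Q(R(\hat f))\le\tilde\rho(R(\hat f),\bar b)+5\varepsilon.\tag{12}
$$

*Large groups.* The function $\tilde\rho/3$ is sublinear and nondecreasing, and its value at the all-ones vector is at most one. Extend it to all real vectors by taking positive parts. It is then the support function of a compact convex set $\tilde Q$ of nonnegative vectors with $\ell_1$ norm at most one.

The surrogate depends on $z$ only through the groups in $H_{\bar r}$, which we treat as sampled coordinates. We treat the pairs $(r,u)$ as known coordinates with risks $b_{r,u}$. Since $|H_{\bar r}|\le d/t_\varepsilon$, the total number $K$ of coordinates satisfies $\ln(2K)\le C\lambda_0$.

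Use the design $n_i=A\sum_{r:\,i\in H_r}\gamma_r^{-2}$, where $A\ge\ln(2K)$. For $q\in\tilde Q$, we have $|\langle q,Z\rangle|\le\tilde\rho(|Z|,0)$. Thus Lemma 12 gives
$$
W(\tilde Q,n)\le\sum_r\varphi(t_r)\,\mathbb E\max_{i\in H_r}|Z_i|\le\sum_r3\varphi(t_r)\gamma_r\sqrt{\frac{\ln(2K)}A}=3\varepsilon\sqrt{\frac{\ln(2K)}A},
$$
where an empty maximum is zero. By (9), we also have $\|n\|_1\le A(\bar r+1)^3\Gamma(\varepsilon)$.

Since $\Gamma(\varepsilon)\le2d/(t_\varepsilon\varepsilon^2)$, Proposition 5 applies when $A$ is a sufficiently large constant multiple of $\lambda_0^3$. It uses at most $\lambda_0^C\,\Gamma(\varepsilon)$ examples. Its guarantee, together with (11) and (12), gives excess risk $C\varepsilon$ with overall probability at least $4/5$. ∎

### C.3 Proof of Corollary 4

The function $\kappa(t)$ is nonincreasing. The function $t\kappa(t)$ is nondecreasing and at most $d$. Also, $\kappa(t)=k$ for $t\le p_{\min}$.

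For (a), we have $\varphi(t)=\min\{1,t/\alpha\}$. So $\varphi^2\kappa$ is maximized at $t=\max\{\alpha,p_{\min}\}$, where it equals $\kappa(\alpha)$.

For (b), Hölder's inequality gives $\varphi(t)\le Bt^{1/a}$. The density $(1-w)+w\mathbf 1_{[0,t]}/t$ has $L^b$ norm at most $1+wt^{-1/a}$, so $\varphi(t)\ge\min\{1,(B-1)t^{1/a}\}$. If $a\le2$, then $\varphi^2\kappa\le B^2d$.

If $a>2$ and $p$ is uniform, then $\varphi^2\kappa$ has order $t^{2/a}\min\{k,d/t\}$. This is at most $d$ when $d\ge k$. Otherwise, it increases up to $t=d/k$ and decreases afterward. The constraint $\varphi(t)\gtrsim\varepsilon$ reads $t\gtrsim\varepsilon^a$, so the maximum is attained, up to constants, at $t=\max\{d/k,\varepsilon^a\}$. This gives the formula.

For (c), we have $\varphi(t)=\min\{1,\delta+t\}$, so $\varphi^2\kappa\le2\delta^2k+2d$. If $\delta\ge320\varepsilon$, then $t=p_{\min}$ is admissible in the lower bound and contributes at least $\delta^2k$. If $\delta$ is at most a sufficiently small multiple of $\varepsilon$, then every $t$ admissible in the upper bound has $t\ge\delta$, and hence $\varphi^2\kappa\le4d$. ∎

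## Appendix D: Lower Bound Proofs

Let $x_0,\dots,x_{d-1}$ be shattered by $\mathcal H$, and consider a learner with budget $N$. All label probabilities below lie in $[1/4,3/4]$. For two Bernoulli laws with such means, the KL divergence is at most six times the squared difference of the means.

We also use the following elementary fact. If $\bar e\in[0,1]$ and $\mathbb E\bar e\ge2/5$, then
$$
\mathbb P(\bar e>1/20)\ge7/20>1/3.\tag{13}
$$

### D.1 The Dimension Term

This is the standard argument of Assouad. Draw $s\in\{0,1\}^d$ uniformly, and let $\gamma=10\varepsilon$. Give all groups the same distribution, under which $X$ is uniform on the shattered points and $\mathbb P(Y=s_a\mid X=x_a)=1/2+\gamma$.

Let $e_a=|\hat f(x_a)-s_a|$, and let $\bar e$ be the average of the $e_a$. The excess risk is $2\gamma\bar e$. Flipping one $s_a$ changes the law of the observations by at most $24\gamma^2N/d$ in KL divergence. By Pinsker's inequality,
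$$
\mathbb E\bar e\ge\tfrac12\big(1-\sqrt{12\gamma^2N/d}\big).
$$
If $N\le d/(300\gamma^2)$, then (13) shows that the learner fails with probability greater than $1/3$. Thus $N(Q,\varepsilon)\ge cd/\varepsilon^2$ for every $Q$.

### D.2 Proof of the Lower Bound in Theorem 2

Let $\delta=3\varepsilon$. For $v\in[0,1/8]^k$, let $X$ be uniform on $\{x_0,x_1\}$ in each group, with
$$
P_i(Y=1\mid x_0)=\tfrac14+v_i,\qquad P_i(Y=1\mid x_1)=\tfrac12+\delta-v_i .
$$
Then
$$
R_i(f)\ge\tfrac38+\tfrac\delta2+f(x_1)(v_i-\delta),
$$
with equality when $f(x_0)=0$. If $v=0$, success requires $\hat f(x_1)\ge2/3$. If $\rho_Q(v)\ge2\delta$, success requires $\hat f(x_1)\le1/3$.

Suppose $N<\Lambda(Q,48\varepsilon)$. Choose a design $n$ with $\|n\|_1<\Lambda(Q,48\varepsilon)$ that dominates the learner's expected sample counts under $v=0$. This design is infeasible, so some $u\in[0,1]^k$ has $\sum_in_iu_i^2\le1$ and $\rho_Q(u)>48\varepsilon$.

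Take $v=u/8$, so that $\rho_Q(v)>2\delta$. By Lemma 13, the KL divergence from the experiment with $v=0$ to this one is at most $6/64$. Their total variation distance is therefore less than $1/3$, and the learner cannot succeed with probability $2/3$ in both. Hence $N(Q,\varepsilon)\ge\Lambda(Q,48\varepsilon)$. Combining this with Section D.1 completes the proof. ∎

### D.3 Proof of the Lower Bound in Theorem 3

Fix $t\in[p_{\min},1]$ with $\varphi(t)\ge320\varepsilon$, and set $\gamma=40\varepsilon/\varphi(t)\le1/8$. By Section D.1, it suffices to show that $N(Q,\varepsilon)\ge c\,\varphi(t)^2\kappa(t)/\varepsilon^2$.

*Units.* Call each group with $p_i\ge t/d$ a unit. Pack the other groups greedily into units of mass in $[t/d,2t/d)$, leaving mass less than $t/d$ unused. If there are $m$ units in all, then $\kappa(t)\le2m+1$.

Let $D=d-1$. If $m<D$, then $\kappa(t)\le2d$, and Section D.1 already gives the claim. So assume $m\ge D$. Form $D$ disjoint blocks of $b=\lfloor m/D\rfloor$ units each, and note that $bD\ge m/2$.

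*Distributions.* Independently for each block $a\in\{1,\dots,D\}$, choose a uniformly random special unit. Also choose a state $s_a\in\{\varnothing,0,1\}$ with respective probabilities $1/10$, $9/20$, and $9/20$.

In every group of block $a$, let $X$ be uniform on $\{x_0,x_a\}$. By default,
$$
\mathbb P(Y=1\mid x_0)=\tfrac14,\qquad\mathbb P(Y=1\mid x_a)=\tfrac12.
$$
If $s_a\ne\varnothing$, the groups in the special unit instead have
$$
\mathbb P(Y=1\mid x_0)=\tfrac14+\gamma,\qquad\mathbb P(Y=s_a\mid x_a)=\tfrac12+\gamma .
$$
Groups outside the blocks receive the default distribution of block 1.

*Excess risk.* Let $e_a=|\hat f(x_a)-s_a|$ if $s_a\neq\varnothing$, and let $e_a=0$ otherwise. Let $\bar e$ be their average. The risk of $\hat f$ is at least $3/8$ on every group, and at least $3/8+\gamma e_a$ on the special unit of block $a$. By shattering, some $h\in\mathcal H$ has risk exactly $3/8$ on every group.

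Each unit has mass at least $t/d$. In $\mathrm{CVaR}_u$, we may therefore place weight at least $\min\{1/D,\ t/(du)\}$ on every special unit simultaneously. Since $D/d\ge1/2$,
$$
\mathrm{CVaR}_u(R(\hat f))-\tfrac38\ge\tfrac12\gamma\bar e\min\{1,t/u\}.
$$
Integrating over $\nu$ and taking the supremum shows that the excess risk is at least $\gamma\bar e\,\varphi(t)/2=20\varepsilon\bar e$.

*Information.* Let $N_a$ count the examples drawn from block $a$. Let $\mathbb P_{a,s}$ be the law of the learner's transcript given $s_a=s$. When $s_a=\varnothing$, the transcript is independent of which unit in block $a$ is special, so that unit receives a fraction $1/b$ of the block's examples in expectation. Lemma 13 and convexity of KL give, for $s\in\{0,1\}$,
$$
\mathrm{KL}(\mathbb P_{a,\varnothing}\|\mathbb P_{a,s})\le\frac{6\gamma^2}b\,\mathbb E[N_a\mid s_a=\varnothing]\le\frac{60\gamma^2}b\,\mathbb EN_a .
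$$
By Pinsker's inequality and the triangle inequality,
$$
\mathbb Ee_a\ge\frac9{20}\big(1-\mathrm{TV}(\mathbb P_{a,0},\mathbb P_{a,1})\big)\ge\frac9{20}\Big(1-2\sqrt{30\gamma^2\,\mathbb EN_a/b}\Big).
$$
Averaging over $a$ and using Jensen's inequality, we obtain
$$
\mathbb E\bar e\ge\frac9{20}\Big(1-2\sqrt{60\gamma^2N/m}\Big).
$$
If $N\le m/(20000\gamma^2)$, the right side is at least $2/5$. By (13), the excess risk then exceeds $\varepsilon$ with probability greater than $1/3$. Since $\kappa(t)\le3m$, the claim follows. ∎

## Appendix E: Standard Lemmas

**Lemma 10** (relative deviations; Boucheron et al., 2005, Theorem 5.1). *Suppose a class of events has at most $M$ patterns on any $2n$ points, and let $D\ge\ln(8M/\delta)$. With probability at least $1-\delta$, the empirical measure of $n$ i.i.d. points satisfies*
$$
|\hat{\mathbb P}(E)-\mathbb P(E)|\le C\big(\sqrt{\mathbb P(E)D/n}+D/n\big)
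$$
*for every event $E$ in the class.*

**Lemma 11.** *Let $\sigma$ be a vector of independent Rademacher signs.*

*(a) (Ledoux and Talagrand, 1991, Theorem 4.12.) If $A$ is bounded and each $\psi_i$ is 1-Lipschitz with $\psi_i(0)=0$, then*
$$
\mathbb E\sup_{a\in A}\Big|\sum_i\sigma_i\psi_i(a_i)\Big|\le2\,\mathbb E\sup_{a\in A}|\langle\sigma,a\rangle|.
$$

*(b) (Convex concentration and a union bound; Boucheron et al., 2013, Theorem 6.10.) If $A_1,\dots,A_M$ lie in the Euclidean ball of radius $L$ about the origin and $Y_j=\sup_{a\in A_j}|\langle\sigma,a\rangle|$, then*
$$
\mathbb E\max_jY_j\le\max_j\mathbb EY_j+CL\sqrt{\ln(2M)}.
$$

**Lemma 12** (sub-gamma maximal inequality; Boucheron et al., 2013, Corollary 2.6). *Let $Z$ be as in Definition 2. If each of the vectors $a^1,\dots,a^M$ satisfies $\sum_ia_i^2/n_i\le V$ and $\max_i|a_i|/n_i\le\beta$, then*
$$
\mathbb E\max_j|\langle a^j,Z\rangle|\le\sqrt{2V\ln(2M)}+\beta\ln(2M).
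$$

**Lemma 13** (Lattimore and Szepesvári, 2020, Lemma 15.1). *Let $\mathbb P$ and $\mathbb P'$ be the laws of the transcript of a learner with a finite budget under $(P_i)$ and $(P_i')$, respectively. If $N_i$ counts the examples drawn from group $i$, then*
$$
\mathrm{KL}(\mathbb P\|\mathbb P')=\sum_i\mathbb E_{\mathbb P}[N_i]\,\mathrm{KL}(P_i\|P_i').
$$
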